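\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\B{{\mathcal B}}
\def\V{{\mathcal V}}
\def\yh{{\widehat{y}}}
\def\eh{{\widehat{\eta}}}
\def\sign{{\rm sign}}
\def\vol{{\rm vol}}
\def\depth{{\rm depth}}
\def\PL{{\rm PL}}
\def\mdf{m_{\rm DF}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Active learning using duels between regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta and Freund gave a region-based active learner with a pointwise label complexity bound that holds for arbitrary data. We improve this bound. Our learner makes oppositely signed neighborhoods compete on their overlap and discards the loser. It needs no noise parameter, and its guarantee for a point depends only on the unlabeled data and on one homogeneous neighborhood of that point. Alternating it with the earlier method gives a bound that is never more than four times the earlier one and can be exponentially smaller. For $n$ points drawn from any bounded density on $[0,1]^d$, with arbitrary labels, $\widetilde O(r^{-d}\gamma^{-2}\epsilon^{-(d-1)/2})$ queries suffice to label all but $\epsilon n$ of the points that lie in a ball of radius $r$ with bias at least $\gamma$ throughout. This is optimal up to logarithmic factors. For boundaries of bounded curvature it improves the error after $m$ queries from $m^{-1/(d-1)}$ to $m^{-2/(d-1)}$.
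\end{abstract}

\section{Introduction}

A pool-based \emph{active learner} sees a set $X$ of $n$ unlabeled points from a space $\X$. It pays for some of their labels and must infer the rest.

We work in the model of Dasgupta and Freund \cite{DF23}. Each $x \in X$ carries a hidden label $Y_x \in \{-1,+1\}$. These labels are independent, with unknown means
$$ \eta(x) = \E[Y_x] \in [-1,1], $$
and asking twice about a point reveals nothing new. The learner may be interrupted at any time, and must then report a guess $\yh(x)$ of the \emph{Bayes-optimal} label $g^*(x) = \sign(\eta(x))$ of every point. Since $\eta$ is arbitrary, some points are much harder than others, and we want to know how many queries each of them requires.

Throughout, a statement holds \emph{after $m$ queries} if it holds whenever at least $m$ labels have been bought, and also when the algorithm halts, should that come sooner. The confidence parameter is $0<\delta<1$, and $\lg$ is the base-two logarithm.

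\subsection{Region-based sampling}

The method of \cite{DF23} takes a collection $\B$ of overlapping regions and a margin $\gamma$. It estimates the average label of a region from about $k = O(\gamma^{-2}\log(|\B|/\delta))$ samples. Where positive and negative regions meet, it moves on to regions with half as many points. The main theorem of \cite{DF23} says that $x$ is correctly labeled after
\begin{equation}
\mdf(x) = 32k \cdot \max\bigg( 2^{L_1(x)}, \ \frac{1}{n}\sum_{\ell=0}^{L_2(x)} 2^\ell |\Delta_\ell| \bigg)
\label{eq:df}
\end{equation}
queries. Roughly, $x$ has a reliable neighborhood of mass $2^{-L_1(x)}$, no neighborhood of mass below $2^{-L_2(x)}$ misleads about $x$, and $\Delta_\ell$ is the decision boundary thickened by regions of mass $2^{-\ell}$. Exact definitions are in Section~\ref{sec:combined}.

For a boundary of bounded curvature in $\R^d$, with a near-uniform density and bounded noise, (\ref{eq:df}) yields error about $m^{-1/(d-1)}$ after $m$ queries. When $d \geq 3$, this is no faster than the \emph{passive} minimax rate $m^{-2/(d+1)}$ for twice-differentiable boundaries \cite{MT99}.

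\subsection{Three sources of slack}

The first source of slack is \emph{the size of the evidence}. Suppose $x$ lies at distance $h$ from the surface of a large positive ball $B \subset \R^d$. The bound (\ref{eq:df}) waits until balls of radius about $h$ have been sampled, and these have mass $h^d$. But any large ball that contains $x$ meets $B$ in a lens of mass at least of order $h^{(d+1)/2}$. A sample from this much bigger set already shows that the second ball is not negative.

The second is \emph{dependence on distant labels}. The set $\Delta_\ell$ covers every part of the space where the sign of $\eta$ changes. One irregular patch therefore inflates the bound for all points. We instead maintain a list of regions that might be homogeneous, and whenever two of opposite sign overlap substantially, we delete one of them. The survivors have small overlaps whatever the labels are. Geometry alone then limits the number of points in dispute.

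The third is \emph{the fixed margin}. Every point is charged $1/\gamma^2$, even if its surroundings are noiseless. We adapt to the product of a region's size and its squared bias.

\subsection{Results}

Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:discrete} analyzes it for arbitrary $X$, $\B$ and $\eta$. Theorem~\ref{thm:main} gives a pointwise bound in which $L_2$ and $\Delta_\ell$ are replaced by quantities that do not involve the labels. Theorem~\ref{thm:combined} shows that a single algorithm retains (\ref{eq:df}), within a factor of four, and also attains the new bound as soon as the first term of (\ref{eq:df}) has been paid. Already on the line, the gain can be exponential (Section~\ref{sec:oned}).

Section~\ref{sec:continuous} treats samples from a density on $[0,1]^d$ that is bounded above. With no assumption on $\eta$, we obtain the label complexity $\widetilde O(r^{-d}\gamma^{-2}\epsilon^{-(d-1)/2})$ for all $r,\gamma,\epsilon$ at once (Theorem~\ref{thm:euclid}). This squares the error bound of \cite{DF23} under bounded curvature, and uses only the first of their three assumptions on $\eta$ (Corollary~\ref{cor:massart}). It also covers noise that grows near the boundary (Corollary~\ref{cor:tsybakov}). Theorem~\ref{thm:lower} shows that the exponents of $r$, $\gamma$ and $\epsilon$ cannot be improved.

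The new bound requires a region that is homogeneous in a stronger sense than $L_1$ does, which is why Theorem~\ref{thm:combined} keeps both bounds. We claim optimality for Euclidean balls only, and constants there may be exponential in $d\log d$.

\subsection{Related work}

The closest work is \cite{DF23}. From it we take the model, the use of fixed random keys to share samples between regions, the idea of querying where regions conflict, and the rule of trusting the last unambiguous verdict.

The sharpest earlier rates for smooth boundaries concern \emph{boundary fragments}, in which the boundary is the graph of one $\alpha$-H\"older function along a known axis. Castro and Nowak \cite{CN08} found the minimax rates, and Locatelli, Carpentier and Kpotufe \cite{LCK18} attained them adaptively: with noise exponent $\kappa$, locating the boundary to within $\epsilon$ takes $\widetilde O(\epsilon^{-2(\kappa-1)-(d-1)/\alpha})$ queries. Both use line searches, so the learner must be able to query locations of its choice. Wang \cite{W11} works with a pool but obtains slower rates. The graph method of \cite{DNZ15} handles boundaries of general shape, at the rate corresponding to $\alpha=1$. We obtain the rate for $\alpha=2$ from a pool, for boundaries of any topology, with unknown curvature and no lower bound on the density. We know of no earlier result that does so. We do not treat $\alpha>2$. Another line of work \cite{M12,LCK17} assumes that $\eta$ itself is smooth.

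Several ingredients are borrowed. Querying only where surviving hypotheses disagree goes back to \cite{CAL94}. Our duels resemble the Scheff\'e tournaments of density estimation \cite{DL01}. Mass times squared bias is the ``advantage'' of \cite{BDFM19}, and running nested guesses side by side follows \cite{LCK17}. The exponent $2/(d+1)$ is familiar from passive estimation of sets with a rolling-ball property \cite{W97}, and from the sharp Solyanik estimate for balls, conjectured in \cite{HP14} and proved in \cite{M26}. We need a version for two unions of balls and an empirical measure. We prove it by adapting Dudley's method for approximating convex bodies \cite{D74}. The lower bound uses a bump construction in the manner of \cite{CN08}.

\section{The tournament algorithm}
\label{sec:algorithm}

For $A \subset \X$, write $X_A = X \cap A$ and $\mu_n(A) = |X_A|/n$, and let $\eta_X(A)$ be the average of $\eta$ over $X_A$.

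\subsection{Signed regions}

Let $\B$ be any finite collection of subsets of $\X$, called \emph{balls}. Each has a \emph{weight} $w(B) \in [0,1]$, which is its nominal size. The default is $w = \mu_n$, but any choice that does not depend on the labels is allowed. The \emph{relative overlap} of two balls of positive weight is
$$ \rho(B,B') = \frac{\mu_n(B \cap B')}{\min(w(B),w(B'))}. $$

A \emph{claim} is a pair $(B,s)$ with $s \in \{-1,+1\}$. It asserts that $B$ is biased towards $s$ throughout. For a set $\V$ of claims, the \emph{disputed set} $D(\V)$ consists of the points of $X$ covered by both a positive and a negative claim in $\V$.

\subsection{Duels}

At the outset, draw independent keys $T_z \sim \mbox{uniform}([0,1])$ for $z \in X$. The points with $T_z \leq \tau$ give the estimate
$$ \eh_\tau(A) = \frac{1}{\tau |X_A|} \sum_{z \in X_A:\, T_z \leq \tau} Y_z $$
of $\eta_X(A)$. Our sampling rates are
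$$ \tau_\ell = \frac{2^\ell K}{n}, \qquad \mbox{where } K = 11 \ln \frac{4n|\B|^2}{\delta}. $$
Unlike $k$, the number $K$ involves no margin.

We run one \emph{tournament} for each integer $i \geq 0$ with $\tau_i \leq 1$. It admits the balls with $w(B) \geq 2^{-i}$ and expects a bias of $\sqrt{2^{-i}/w(B)}$ from each. Lighter balls are thus held to a higher standard. In a \emph{duel} between two opposite claims, the lighter one must exhibit half of its expected bias on the overlap. If it does, the other claim loses. If it does not, it loses itself. A duel never ends in a draw, even where $\eta = 0$.

\subsection{Running the tournaments}

A single tournament is shown in Figure~\ref{alg:tournament}. Each round doubles the sampling rate on the disputed set, which allows overlaps half as large to be decided.

\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
\begin{itemize}
\item Let $\V_0 = \{(B,s): w(B) \geq 2^{-i},\ s = \pm 1\}$ and $D_0 = X$.
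\item For rounds $j = 0,1,2,\ldots$, as long as $\tau_{i+j} \leq 1$:
\begin{itemize}
\item Request the label of each $z \in D_j$ with $T_z \leq \tau_{i+j}$ that this tournament has not yet requested.
\item Hold a duel for every pair of opposite claims in $\V_j$ with relative overlap at least $2^{-j}$:
\begin{itemize}
\item Let $(B,s)$ be the claim of smaller weight (the positive one, in a tie) and $(B',-s)$ the other.
\item Let $g = \sqrt{2^{-i}/w(B)}$.
\item If $s \cdot \eh_{\tau_{i+j}}(B \cap B') \geq g/2$, then $(B',-s)$ loses. Otherwise $(B,s)$ loses.
\end{itemize}
\item Let $\V_{j+1}$ be the claims of $\V_j$ that lost no duel, and let $D_{j+1} = D(\V_{j+1})$.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{Tournament $i$. The overlap in any duel of round $j$ lies within $D_j$, so the labels it needs are available.}
\label{alg:tournament}
\end{figure}

The tournaments share the budget. If $q_i$ requests of tournament $i$ have been served so far, we next serve the unfinished tournament with the least value of $(i+1)(i+2)(q_i+1)$. A request costs a query only if its label is not yet known.

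Tournament $i$ gives the \emph{verdict} $s$ on $x$ if its current set of claims covers $x$ with sign $s$ but not with sign $-s$. The prediction $\yh(x)$ is the verdict of the highest-numbered tournament that has one, and is $0$ if none does. The running time is polynomial in $n$ and $|\B|$.

\section{Analysis: finite population setting}
\label{sec:discrete}

In this section $X$, $\B$, $w$ and $\eta$ are arbitrary. Proofs are in Appendix~\ref{app:discrete}.

\subsection{Accuracy of duels}

We first identify the claims that cannot lose.

\begin{defn}
Let $0 < \gamma \leq 1$. A claim $(B,s)$ is \emph{$\gamma$-solid} if $s \cdot \eta_X(B \cap B') \geq \gamma$ for every $B' \in \B$ with $|X_{B \cap B'}| \geq K$. It is \emph{$\gamma$-pure} if $s \cdot \eta(z) \geq \gamma$ for every $z \in X_B$; we then also call the ball $B$ $\gamma$-pure.
\end{defn}

Pure claims are solid. Solid claims may also contain scattered points of the wrong sign.

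\begin{lemma}
With probability at least $1-\delta/2$, for all $i$ and $\gamma$, no $\gamma$-solid claim $(B,s)$ with $w(B)\gamma^2 \geq 2^{-i}$ loses a duel in tournament $i$.
\label{lemma:survival}
\end{lemma}

\subsection{Depth and the overlap profile}

Two quantities govern the label complexity. Both can be computed from unlabeled data. The first measures how far a rival must reach into $B$ in order to cover $x$.

\begin{defn}[Depth]
For $w(B) \geq 2^{-i}$ and $x \in X_B$, let
$$ \depth_i(x,B) = \min \{ \rho(B,B') : B' \in \B,\ x \in B',\ w(B') \geq 2^{-i} \}. $$
\end{defn}

The second measures how much can remain in dispute once all large overlaps are gone.

\begin{defn}[Overlap profile]
A set of claims is \emph{$\theta$-separated} if any two of opposite sign have relative overlap less than $\theta$. Let $\Phi_i(\theta)$ be the largest value of $|D(\V)|/n$ over $\theta$-separated sets $\V$ of claims of weight at least $2^{-i}$.
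\end{defn}

Because every duel has a loser, $\V_{j+1}$ is $2^{-j}$-separated. Hence, on every run,
\begin{equation}
|D_{j+1}| \leq n\, \Phi_i(2^{-j}).
\label{eq:disputed}
\end{equation}

\subsection{Label complexity}

Round $j$ samples $D_j$ at rate $\tau_{i+j}$. Adding up these costs and allowing for the other tournaments leads to
\begin{equation}
m(i,J) = 4(i+1)(i+2)\, K\, 2^i \bigg( 1 + \sum_{j=0}^{J-1} 2^j\, \Phi_i(2^{-j}) \bigg).
\label{eq:m}
\end{equation}

\begin{lemma}
With probability at least $1-\delta/2$, for all $i,J \geq 0$ with $2^{i+J}K \leq n$, tournament $i$ has completed round $J$ after $m(i,J)$ queries.
\label{lemma:cost}
\end{lemma}

Our main theorem has a local form and a global form.

\begin{thm}
With probability at least $1-\delta$, the following hold for all integers $i,J \geq 0$ with $2^{i+J}K \leq n$. Call a claim $(B,s)$ \emph{good} if it is $\gamma$-solid for some $\gamma$ with $w(B)\gamma^2 \geq 2^{-i}$. After $m(i,J)$ queries:
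\begin{enumerate}
\item[(a)] $\yh(x) = s$ for every good claim $(B,s)$ and every $x \in X_B$ with $\depth_i(x,B) \geq 2^{-J}$.
\item[(b)] There is a set $D$ of at most $n\,\Phi_i(2^{-J})$ points such that $\yh(x) = s$ for every good claim $(B,s)$ and every $x \in X_B \setminus D$.
\end{enumerate}
\label{thm:main}
\end{thm}

Let $m^*(x)$ be the least $m(i,J)$ for which part (a) applies to $x$ with $s = g^*(x)$, or $\infty$ if there is none. Then $x$ is correctly labeled after $m^*(x)$ queries. The bound obtained from a given ball does not depend on $\eta$ outside that ball.

\subsection{Keeping the earlier bound}
\label{sec:combined}

Suppose now that a margin $\gamma$ is given, and that $k \geq (192/\gamma^2)\ln(4|\B|/\delta)$. We recall the definitions behind (\ref{eq:df}) from \cite{DF23}.

A ball has \emph{level} $\ell \geq 0$ if $n/2^{\ell+1} \leq |X_B| < n/2^\ell$; balls with no level are ignored here. Let $\B_\ell(x)$ and $\B_{\leq \ell}(x)$ be the balls containing $x$ of level $\ell$ and of level at most $\ell$. Suppose $\eta(x) \neq 0$, put $s = g^*(x)$, and call a ball $B \ni x$ \emph{misleading} if $s \cdot \eta_X(B) < 0$.
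\begin{itemize}
\item $L_1(x)$ is the least level of a ball $B_o \ni x$ such that $s \cdot \eta_X(B) \geq \gamma$ whenever $x \in X_B \subseteq X_{B_o}$.
\item $L_2(x)$ is the least $\ell$ such that every misleading ball $B$ has level below $\ell$ and satisfies $X_B \supseteq X_{B'}$ for some $B' \in \B_{\leq \ell}(x)$ that is not misleading.
\item $\Delta_\ell$ is the union of the sets $X_B$ over all $B \in \B_\ell(z)$ and all $z \in X$ with $L_2(z) \geq \ell$.
\end{itemize}
The least element of an empty set is $\infty$. Points with $\eta(z)=0$ count as boundary points, so they have $L_2(z)=\infty$. The bound (\ref{eq:df}) is asserted only when $L_2(x) \leq \lg(n/2k)$; otherwise set $\mdf(x) = \infty$.

The \emph{combined algorithm} alternates queries between the tournaments and a restarted version of the method of \cite{DF23}, specified in Appendix~\ref{app:combined}. It reports the verdict of the latter when there is one, and the tournaments' prediction otherwise.

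\begin{thm}
With probability at least $1-2\delta$, the combined algorithm labels every $x \in X$ with $\eta(x) \neq 0$ and $L_1(x) \leq \lg(n/2k)$ correctly after
$$ \min\Big( 4\,\mdf(x), \ \ \max\big( 64k\, 2^{L_1(x)},\ 2\,m^*(x) \big) \Big) $$
queries.
\label{thm:combined}
\end{thm}

The condition on $L_1(x)$ loses nothing: if it fails, then $\mdf(x)$ exceeds $n$.

\subsection{Example: One-dimensional data with arbitrary $\eta$}
\label{sec:oned}

Let $X$ be $n$ distinct points on the line. Let $\B$ contain one interval for each run of consecutive points, and take $w = \mu_n$. Then $K = O(\log(2n/\delta))$, and a counting argument gives $\Phi_i(\theta) \leq 4\theta$.

\begin{thm}
Let $x$ lie in a $\gamma$-pure interval $B$, as the $t$-th point from the nearer end of $X_B$, where $t \geq 4K/\gamma^2$. With $a = \mu_n(B)\gamma^2$,
$$ m^*(x) = O\left( \frac{K}{a}\, \lg^2 \frac{2}{a} \ \lg \frac{2|X_B|}{t} \right). $$
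\label{thm:oned}
\end{thm}

To compare the two bounds, take $X = \{1,\ldots,n\}$ with $n$ divisible by four. Let $\eta$ be $+1$ on the first quarter, $-1$ on the second quarter, and $\eta(z) = (-1)^z$ on the remaining half. Let $x$ be the $t$-th point from the right end of the first quarter, with $4K \leq t \leq n/8$. Then $L_1(x) \leq 1$, and Theorems~\ref{thm:combined} and~\ref{thm:oned} give a label complexity of $O(k + K\log(n/t))$.

On the other hand, $x$ lies in a misleading interval of $2t+1$ points, at some level $\ell < L_2(x)$ with $2^\ell = \Omega(n/t)$. Each interior point of the second half lies in a misleading interval of three points, so $|\Delta_\ell| \geq n/2-2$. Thus $\mdf(x) = \Omega(kn/t)$.

\section{Analysis: distributional setting}
\label{sec:continuous}

Now let $d \geq 2$, and let $X$ be an i.i.d.\ sample from a distribution $\mu$ on $[0,1]^d$ whose density is at most $c_1$. The density may vanish anywhere. The letter $C$ denotes constants that depend only on $d$ and $c_1$ and may change from line to line. Proofs are in Appendix~\ref{app:continuous}.

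Take $\B$ to be all open Euclidean balls. A ball of radius at least $1/n$ gets weight $\varrho^d$, where $\varrho$ is the largest of $1, 1/2, 1/4, \ldots$ not exceeding its radius. Smaller balls get weight zero. We identify balls that have the same weight and the same $X_B$. Balls have VC dimension $d+1$, so $|\B| \leq (3+\lg n)(n+1)^{d+1}$ and $K = O(d\log 2n + \log(1/\delta))$.

\subsection{A bound on the overlap profile}

The following geometric fact is the core of the analysis. It says that the intersection of two unions of balls is covered by a few pairwise overlaps and a few thin plates.

\begin{lemma}
Let $0 < r,u \leq 1$, and let $\mathcal P$ and $\mathcal N$ be families of open balls of radius at least $r$. Let $S \subset [0,1]^d$ be a finite set covered by each family. Then $S$ can be covered by at most $C r^{-d} u^{-(d-1)}$ sets, each of which is either an overlap $B \cap B'$ with $B \in \mathcal P$ and $B' \in \mathcal N$, or a parallelepiped of volume $2^d r^d u^{d+1}$.
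\label{lemma:cover}
\end{lemma}

Choosing $u$ so that plates and overlaps have comparable mass bounds the profile.

\begin{lemma}
With probability at least $1-\delta$ over $X$, whenever $2^{i+j}K \leq n$,
$$ \Phi_i(2^{-j}) \leq C\,(i+1)\, 2^{-2j/(d+1)}. $$
\label{lemma:profile}
\end{lemma}

\subsection{Bounds with no assumption on the labels}

Substituting this into Theorem~\ref{thm:main} gives explicit rates for every $\eta$.

\begin{thm}
With probability at least $1-2\delta$, the algorithm of Section~\ref{sec:algorithm} satisfies the following for all $r,\gamma,\epsilon \in (0,1]$. Put $a = r^d\gamma^2$ and $\lambda = \lg(2/a)$.
\begin{enumerate}
\item[(a)] Suppose $n \geq C (K/a)(\lambda/\epsilon)^{(d+1)/2}$. After
$$ C \lambda^3 \cdot \frac{K}{r^d\gamma^2} \left( \frac{\lambda}{\epsilon} \right)^{(d-1)/2} $$
queries, at most $\epsilon n$ of the points that lie in $\gamma$-pure balls of radius at least $r$ have $\yh(x) \neq g^*(x)$.
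\item[(b)] Let $B$ be a $\gamma$-pure ball of radius $r$ on which the density is at least $c_o > 0$, and suppose $n \geq C_o (K/a)\epsilon^{-(d+1)/2}$. After
$$ C_o \lambda^3 \cdot \frac{K}{r^d\gamma^2} \left( \frac{1}{\epsilon} \right)^{(d-1)/2} $$
queries, every $x \in X$ within distance $(1-\epsilon)r$ of the center of $B$ has $\yh(x) = g^*(x)$. Here $C_o$ depends only on $d$, $c_o$ and $c_1$.
\end{enumerate}
\label{thm:euclid}
\end{thm}

\subsection{Example: Curvature with Massart or Tsybakov noise}

Assumption (A1) of \cite{DF23} says that every $x$ with $|\eta(x)| \geq \gamma$ lies in a ball of $\mu$-mass at least $p_o$ on which $g^*(x)\cdot\eta \geq \gamma$. Such a ball has radius at least $(p_o/C)^{1/d}$. Solving for $\epsilon$ in Theorem~\ref{thm:euclid}(a) therefore gives the following.

\begin{cor}
Assume (A1). With probability at least $1-2\delta$, for every $m \geq 1$, after $m$ queries the fraction of $X$ with $|\eta(x)| \geq \gamma$ and $\yh(x) \neq g^*(x)$ is at most
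$$ C' \left( (K/m)^{2/(d-1)} + (K/n)^{2/(d+1)} \right), $$
where $C'$ depends only on $d$, $c_1$, $p_o$ and $\gamma$.
\label{cor:massart}
\end{cor}

The curvature example of \cite{DF23} satisfies (A1) and, after rescaling, our condition on $\mu$. The bound there is of order $(k/m)^{1/(d-1)}$, and it stops improving at order $(k/n)^{1/d}$. Both exponents are improved here.

We can also let the bias fade at the boundary. Consider the following conditions, with parameters $0 < r \leq 1$, $0 < c_\eta \leq 1/2$ and $\kappa \geq 1$.
\begin{enumerate}
\item[(R)] [Rolling balls] There are disjoint sets $\X^+,\X^- \subset \R^d$, each a union of open balls of radius $r$, with $\mu(\X^+ \cup \X^-) = 1$.
\item[(N)] [Noise exponent] Every $x \in \X^s \cap [0,1]^d$ has $s \cdot \eta(x) \geq c_\eta \min(1,h(x))^{\kappa-1}$, where $h(x)$ is the Euclidean distance from $x$ to the complement of $\X^s$.
\end{enumerate}

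\begin{cor}
Assume (R) and (N), and fix $0<\epsilon\leq 1$. There is a number
$$ M = \widetilde O\big(K\,\epsilon^{-2(\kappa-1)-(d-1)/2}\big) $$
such that if $n \geq M/\epsilon$, then with probability at least $1-3\delta$, at most $\epsilon n$ points have $\yh(x) \neq g^*(x)$ after $M$ queries. The notation hides powers of $\lg(2/\epsilon)$ and constants depending on $d,c_1,r,c_\eta,\kappa$.
\label{cor:tsybakov}
\end{cor}

The algorithm is not told $c_1$, $r$, $c_\eta$, $\kappa$ or $\epsilon$.

\subsection{A matching lower bound}

These rates are optimal even for uniform data, and even for learners that may query any location repeatedly and receive independent labels.

\begin{thm}
Let $\mu$ be uniform on $[0,1]^d$. There is $c>0$, depending only on $d$, with the following property. Let $r,\epsilon \leq c$ and $n \geq r^{-d}\epsilon^{-(d+1)/2}/c$. Suppose an algorithm makes at most $m$ queries and mislabels fewer than $\epsilon n$ points in expectation, for every $\eta$ satisfying (R) and (N). Then
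$$ m \ \geq \ \frac{c}{r^d\gamma^2}\left(\frac{1}{\epsilon}\right)^{(d-1)/2}, \qquad \mbox{where } \gamma = c_\eta (r\epsilon/c)^{\kappa-1}. $$
\label{thm:lower}
\end{thm}

When $\kappa=1$, almost every point lies in a $\gamma$-pure ball of radius $r$, so this matches Theorem~\ref{thm:euclid}(a) up to logarithmic factors. For general $\kappa$ it matches Corollary~\ref{cor:tsybakov}.

\appendix

\section{Technicalities: finite population setting}
\label{app:discrete}

\subsection{A large deviation bound}

\begin{lemma}
For any fixed set $A$ with $X_A \neq \emptyset$ and any $\tau,g \in (0,1]$,
$$ \pr\big( |\eh_\tau(A) - \eta_X(A)| \geq g/2 \big) \ \leq \ 2\exp\big( -3g^2\tau|X_A|/32 \big). $$
\label{lemma:deviation}
\end{lemma}
\begin{proof}
Let $N = \tau|X_A|$. The variables $Y_z {\bf 1}(T_z \leq \tau)$, for $z \in X_A$, are independent. Each has mean $\tau\eta(z)$ and variance at most $\tau$, and lies within $2$ of its mean. By Bernstein's inequality, their sum deviates from its mean by at least $t = gN/2$ with probability at most $2\exp(-t^2/(2N+4t/3))$. Finally, $2N+4t/3 \leq 8N/3$.
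\end{proof}

\subsection{Accuracy of duels: Proof of Lemma~\ref{lemma:survival}}

Fix a tournament $i$ and two admitted balls, possibly equal. Let $A$ be their intersection and $\omega$ the smaller weight, so that $g^2 = 2^{-i}/\omega$. Two opposite claims on these balls can duel only in the first round $j$ with $2^{-j} \leq \mu_n(A)/\omega$, because at least one of them is gone after that round. Thus the set $A$, the rate $\tau_{i+j}$ and the number $g$ used in the duel are not random. Moreover,
\begin{equation}
g^2\,\tau_{i+j}\,|X_A| \ \geq \ \frac{2^{-i}}{\omega}\cdot\frac{2^{i+j}K}{n}\cdot 2^{-j}\omega n \ = \ K.
\label{eq:enough}
\end{equation}
There are at most $n$ tournaments and at most $|\B|^2$ pairs. By Lemma~\ref{lemma:deviation}, except with probability $2n|\B|^2e^{-3K/32} \leq \delta/2$, the estimate in every duel is in error by less than $g/2$. Assume this.

Let $(B,s)$ be $\gamma$-solid with $w(B)\gamma^2 \geq 2^{-i}$, and consider one of its duels. Since $g \leq 1$ and $\tau_{i+j} \leq 1$, (\ref{eq:enough}) gives $|X_A| \geq K$. Hence $s\cdot\eta_X(A) \geq \gamma$, and the estimate $\eh$ satisfies $s\cdot\eh > \gamma - g/2$.

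If $(B,s)$ is the lighter claim, then $g \leq \gamma$. So $s\cdot\eh > g/2$ and its opponent loses. If the opponent is the lighter claim, then $-s\cdot\eh < g/2$, and again the opponent loses.

\subsection{Counting queries: Proof of Lemma~\ref{lemma:cost}}

A tournament uses only the labels that it requests itself, so its course does not depend on the scheduling. Fix $i$, and let $N_j$ be the number of requests in round $j$.

Let $\mathcal F_j$ be the $\sigma$-field generated by all the labels and by the sets $\{z: T_z \leq \tau_{i+j'}\}$ for $0 \leq j' < j$. It determines $D_0,\ldots,D_j$ and $N_0,\ldots,N_{j-1}$. For $j \geq 1$ we have $D_j \subseteq D_{j-1}$. So, with $\tau = \tau_{i+j}$, round $j$ requests exactly the points of $D_j$ with $\tau/2 < T_z \leq \tau$. Given $\mathcal F_j$, each point of $D_j$ is requested independently, with probability either $0$ or $(\tau/2)/(1-\tau/2) \leq \tau$. In round $0$ the probability is $\tau_i$. Therefore, for all $j$,
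$$ \E[e^{N_j} \mid \mathcal F_j] \leq \exp\big((e-1)\tau_{i+j}|D_j|\big). $$

Put $W = \sum_{j \leq J}\tau_{i+j}|D_j|$ and $Q = \sum_{j \leq J}N_j$. Conditioning successively gives $\E \exp(Q-(e-1)W) \leq 1$. By Markov's inequality, $Q \leq (e-1)W + K/4$ except with probability $e^{-K/4} \leq \delta/(4n)$. There are at most $2n$ pairs $(i,J)$, so with probability at least $1-\delta/2$ this holds for all of them. Since $W \geq \tau_i n \geq K$, it implies $Q \leq 2W$. Then (\ref{eq:disputed}) gives
$$ Q \ \leq \ 2K2^i\bigg(1+\sum_{j=1}^{J}2^j\,\Phi_i(2^{1-j})\bigg) \ \leq \ \frac{m(i,J)}{(i+1)(i+2)}. $$

Until tournament $i$ completes round $J$, we have $q_i+1 \leq Q$. During this time, the scheduling rule keeps $(l+1)(l+2)q_l \leq (i+1)(i+2)Q$ for every tournament $l$. Any finite sum of distinct terms $1/((l+1)(l+2))$ is less than $1$. So fewer than $m(i,J)$ requests have been served, and hence fewer than $m(i,J)$ queries made.

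\subsection{The general bound: Proof of Theorem~\ref{thm:main}}

Assume the conclusions of Lemmas~\ref{lemma:survival} and~\ref{lemma:cost}. Let $D$ be the set $D_{J+1}$ of tournament $i$. It has at most $n\,\Phi_i(2^{-J})$ points by (\ref{eq:disputed}).

Take a good claim $(B,s)$ and $x \in X_B \setminus D$. This claim is admitted to every tournament $l \geq i$ and never loses there. So none of these tournaments ever gives the verdict $-s$ on $x$. After $m(i,J)$ queries, the current claims of tournament $i$ form a subset of $\V_{J+1}$ that includes $(B,s)$. As $x \notin D$, no claim of sign $-s$ in this subset covers $x$, and tournament $i$ gives the verdict $s$. The highest-numbered verdict is therefore $s$. This proves (b).

If instead $x \in X_B \cap D$, then $x$ lies in $B'$ for some claim $(B',-s) \in \V_{J+1}$. Since $\V_{J+1}$ is $2^{-J}$-separated, $\depth_i(x,B) \leq \rho(B,B') < 2^{-J}$. So (a) follows from (b).

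\subsection{The combined algorithm: Proof of Theorem~\ref{thm:combined}}
\label{app:combined}

We first specify the second half of the algorithm. Its sampling rule and facts (i) and (ii) below come from \cite{DF23}. We add restarts so that an outdated verdict cannot overrule the tournaments.

Let $\Lambda = \lfloor \lg(n/2k) \rfloor$ and $\pi_\ell = \min(1,2^{\ell+2}k/n)$. A ball $B$ of level $\ell \leq \Lambda$ \emph{votes} $s$ if $s\cdot\eh_{\pi_\ell}(B) \geq \gamma/2$. Let $\PL_\ell(x)$ be the set of votes cast by those members of $\B_{\leq\ell}(x)$ whose sets $X_B$ are minimal under inclusion.

We perform \emph{sweeps} $b = 0,1,\ldots,\Lambda$ in order. Sweep $b$ sets $U_b = X$ and requests all points with $T_z \leq \pi_b$. Then, for $\ell = b,\ldots,\Lambda$:
\begin{itemize}
\item It requests all $z$ with $T_z \leq \pi_\ell$ that share a ball of level $\ell$ with a point of $U_\ell$.
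\item It computes $\PL_\ell(x)$ for each $x \in U_\ell$. If this set is $\{s\}$, then $x$ gets the verdict $s$. If it contains both signs, then $x$ is put in $U_{\ell+1}$.
\end{itemize}
The labels needed are available because the sets $U_\ell$ decrease. The sweep is cut off if it is about to exceed $16k2^b$ distinct requests. Sweep $\Lambda$ is never cut off, since $16k2^\Lambda > n$. The verdicts in force are those of the latest sweep to have ended.

The sweeps and the tournaments take turns buying one new label, and if one side finishes, the other continues alone. Thus sweep $b$ has ended after $64k2^b$ queries in total.

\medskip
\noindent{\it The good event.} A ball of level $\ell \leq \Lambda$ has $\pi_\ell|X_B| \geq k$. By Lemma~\ref{lemma:deviation}, except with probability $2|\B|e^{-3\gamma^2k/32} \leq \delta/2$, all these balls have estimates in error by less than $\gamma/2$.

A binomial variable with mean $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$. We apply this to the number of keys below $\pi_\ell$ in $X$, where $\nu \geq k2^\ell$, and in each nonempty $\Delta_\ell$, where $\nu \geq k$. At most $|\B|$ of the sets $\Delta_\ell$ are nonempty. So, except with probability $(|\B|+2)e^{-k/3} \leq \delta/2$, for all $\ell \leq \Lambda$,
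\begin{equation}
|\{z \in X: T_z \leq \pi_\ell\}| \leq 8k2^\ell, \qquad |\{z \in \Delta_\ell: T_z \leq \pi_\ell\}| \leq 8k2^\ell|\Delta_\ell|/n.
\label{eq:counts}
\end{equation}
Assume these events and that of Theorem~\ref{thm:main}. For $\ell \leq \Lambda$ and any $x$ with $s = g^*(x) \neq 0$, we have two facts.
\begin{enumerate}
\item[(i)] If $\ell \geq L_1(x)$, then $s \in \PL_\ell(x)$. Indeed, some minimal member of $\B_{\leq\ell}(x)$ has its points inside $B_o$. Its bias towards $s$ is at least $\gamma$, so it votes $s$.
\item[(ii)] If $\ell \geq L_2(x)$, then $-s \notin \PL_\ell(x)$. Indeed, only a misleading ball can vote $-s$, and by the definition of $L_2$ no misleading ball is minimal.
\end{enumerate}

\noindent{\it The two bounds.} Fix $x$ as in the theorem. By (i), no sweep $b \geq L_1(x)$ gives $x$ a wrong verdict. So after $64k2^{L_1(x)}$ queries, the sweeps are either right or silent about $x$. After $2m^*(x)$ queries, the tournaments are right about $x$. This proves the second bound.

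For the first, suppose $L_2(x) \leq \Lambda$. Let $H = \mdf(x)/(32k)$ and $b^* = \min(\Lambda,\lceil\lg H\rceil)$, and note that $b^* \geq L_1(x)$. Consider any sweep $b \geq b^*$. By (ii), each $z \in U_\ell$ with $\ell > b$ has $L_2(z) \geq \ell$, so the requests at level $\ell$ lie in $\Delta_\ell$. By (\ref{eq:counts}), completing level $\max(b,L_2(x))$ takes at most $8k2^b + 8kH$ requests. Either $2^b \geq H$ or $b = \Lambda$, and in both cases the sweep completes that level. By (i) and (ii), it gives $x$ the verdict $s$. Hence $x$ is correctly labeled after $64k2^{b^*} \leq 128kH = 4\,\mdf(x)$ queries.

\subsection{One-dimensional data: Proof of Theorem~\ref{thm:oned}}

Let $\V$ be $\theta$-separated, with $\theta \leq 1$. If $B$ is positive and $B'$ is negative in $\V$, then $X_{B'} \not\subseteq X_B$, since otherwise $\rho(B,B')=1$. Their overlap is therefore an initial or final run of $X_B$, of fewer than $\theta|X_B|$ points. So $B$ contains at most $2\theta|X_B|$ disputed points.

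Choose a minimal subfamily of the positive intervals that covers the same points of $X$. It covers each point at most twice. Summing over it gives $|D(\V)| \leq 4\theta n$. Hence $\Phi_i(\theta) \leq 4\theta$, and $m(i,J) \leq 4(i+1)(i+2)K2^i(1+4J)$.

Now take $x$ and $B$ as in the theorem. An interval $B' \ni x$ either has $X_{B'} \subseteq X_B$, or contains all points from $x$ to one end of $X_B$. In both cases $\rho(B,B') \geq t/|X_B|$. Take $i = \lceil\lg(1/a)\rceil$ and $J = \lceil\lg(|X_B|/t)\rceil$. Then $2^{i+J}K \leq 4Kn/(\gamma^2t) \leq n$, so Theorem~\ref{thm:main}(a) applies.

\section{Technicalities: distributional setting}
\label{app:continuous}

\subsection{Covering by overlaps and plates: Proof of Lemma~\ref{lemma:cover}}

Rescale so that $r=1$ and $S$ lies in a cube of side $1/r$, where $r$ keeps its original value in all counts. A ball of radius at least $1$ is a union of unit balls. So for each $x \in S$ we can choose unit balls $B_x$ and $B'_x$ that contain $x$ and lie within members of $\mathcal P$ and $\mathcal N$ respectively. It suffices to use overlaps of these unit balls.

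\medskip
\noindent{\it Step 1: Writing both balls as graphs in a common direction.}
Fix a finite set $E$ of unit vectors such that every unit vector is within $15^\circ$ of one of them. For $x \in S$, draw a line through $x$ and the center of $B_x$, and another through $x$ and the center of $B'_x$. Some direction makes an angle of at most $45^\circ$ with both lines. So some $e \in E$ makes an angle of at most $60^\circ$ with both. The line through $x$ in direction $e$ then passes within $\sqrt3/2$ of both centers.

For each $e \in E$, fix orthonormal coordinates $(y,t) \in \R^{d-1}\times\R$ with $t$ along $e$, and a tiling by axis-parallel cubes of diameter $1/100$. Let $\sigma = +1$ if the $t$-coordinate of $x$ is at least that of the center of $B_x$, and $\sigma=-1$ otherwise. Define $\sigma'$ in the same way from $B'_x$. Group the points of $S$ according to $e$, their cube, $\sigma$ and $\sigma'$. There are at most $Cr^{-d}$ groups. We will cover each with $Cu^{-(d-1)}$ sets.

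Fix a group, with cube $Q \times I$, and let $x$ belong to it. Let $(y_0,t_0)$ be the center of $B_x$. Every $y \in Q$ has $\|y-y_0\| \leq \sqrt3/2 + 0.01 < 0.9$. So the function
$$ f(y) = \sigma t_0 + \sqrt{1-\|y-y_0\|^2} $$
is smooth on $Q$. Its gradient has norm at most $0.9/\sqrt{0.19} < 3$, and its Hessian has operator norm at most $0.19^{-3/2} < M$, where $M=13$. Every point $(y,t)$ of the cube has $\sigma(t-t_0) \geq -0.01 > -\sqrt{0.19}$. Therefore, within the cube, $B_x$ is exactly the set $\{\sigma t < f(y)\}$. Likewise $B'_x$ is $\{\sigma' t < g(y)\}$, for a function $g$ with the same bounds.

Among the finitely many functions $f$ arising from the group, let $f_y$ be one that is largest at $y$. Define $g_y$ similarly. Every point $(y,t)$ of the group satisfies
\begin{equation}
\sigma t < f_y(y) \qquad\mbox{and}\qquad \sigma' t < g_y(y).
\label{eq:below}
\end{equation}

\noindent{\it Step 2: Finding a few pairs that nearly attain both maxima.}
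Let $y,z \in Q$. By Taylor's theorem and the maximality of $f_z$ at $z$,
\begin{align*}
f_z(y) &\geq f_z(z) + \langle \nabla f_z(z), y-z\rangle - \tfrac{M}{2}\|y-z\|^2, \\
f_z(z) \geq f_y(z) &\geq f_y(y) + \langle \nabla f_y(y), z-y\rangle - \tfrac{M}{2}\|y-z\|^2.
\end{align*}
Together these give
$$ 0 \ \leq \ f_y(y)-f_z(y) \ \leq \ \langle \nabla f_y(y)-\nabla f_z(z), y-z\rangle + M\|y-z\|^2, $$
and the same holds for $g$. Define $\psi(y) = \nabla f_y(y) + \nabla g_y(y) + 3My$. Adding the two inequalities,
$$ [f_y(y)-f_z(y)] + [g_y(y)-g_z(y)] + M\|y-z\|^2 \ \leq \ \langle \psi(y)-\psi(z), y-z\rangle. $$
All three terms on the left are nonnegative. So $\|\psi(y)-\psi(z)\| \leq u$ implies
\begin{equation}
\|y-z\| \leq u/M, \qquad f_y(y)-f_z(y) \leq u^2/M, \qquad g_y(y)-g_z(y) \leq u^2/M.
\label{eq:close}
\end{equation}
The set $\psi(Q) \subset \R^{d-1}$ has diameter at most $12 + 3M/100$. We can therefore split $Q$ into at most $Cu^{-(d-1)}$ classes whose images under $\psi$ have diameter at most $u$.

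\medskip
\noindent{\it Step 3: Covering one class.}
Choose any $z$ in the class, and let $(y,t)$ be a point of the group with $y$ in the class. If $\sigma t < f_z(y)$ and $\sigma' t < g_z(y)$, the point lies in the overlap of the two balls that define $f_z$ and $g_z$.

Otherwise, say $\sigma t \geq f_z(y)$. By (\ref{eq:below}) and (\ref{eq:close}), we have $0 \leq \sigma t - f_z(y) \leq u^2/M$. Also $f_z(y)$ differs from its linear approximation at $z$ by at most $u^2/(2M)$. So the point lies in
$$ \big\{ (y,t): \ \|y-z\|_\infty \leq u, \ \ |\sigma t - f_z(z) - \langle\nabla f_z(z),y-z\rangle| \leq u^2 \big\}, $$
which is a parallelepiped of volume $2^du^{d+1}$. The case $\sigma't \geq g_z(y)$ gives a second one. Each class is thus covered by one overlap and two parallelepipeds. Undoing the scaling completes the proof.

\subsection{The overlap profile: Proof of Lemma~\ref{lemma:profile}}

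We use a standard consequence of the Vapnik--Chervonenkis relative deviation bounds \cite[Theorem 5.1]{BBL05}. For a class of sets of VC dimension $V$, with probability at least $1-\delta$, every set $A$ in the class satisfies $\mu(A)/2-\beta \leq \mu_n(A) \leq 2\mu(A)+\beta$, where $\beta = O((V\ln 2n + \ln(2/\delta))/n)$.

Parallelepipeds and intersections of two balls form a class whose VC dimension depends only on $d$. So with probability at least $1-\delta$, all such sets satisfy
\begin{equation}
\mu(A)/2 - CK/n \ \leq \ \mu_n(A) \ \leq \ 2\mu(A) + CK/n.
\label{eq:vc}
\end{equation}

Assume this. Let $\theta = 2^{-j}$, and let $\V$ be a $\theta$-separated set of claims of weight at least $2^{-i}$. For each disputed point, choose two opposite claims that cover it, and record the sign $s$ and weight $\varrho^d$ of the lighter one. There are at most $2(i+1)$ possible records. Let $S$ be the set of points with a given record.

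Let $\mathcal P$ consist of the balls in $\V$ of sign $s$ and weight $\varrho^d$, and $\mathcal N$ of those of sign $-s$ and weight at least $\varrho^d$. All have radius at least $\varrho$. Apply Lemma~\ref{lemma:cover} with $r = \varrho$ and $u = \theta^{1/(d+1)}$.

Each overlap in the cover has empirical mass less than $\theta\varrho^d$, by separation. Since $K/n \leq \theta2^{-i} \leq \theta\varrho^d$, (\ref{eq:vc}) shows that each parallelepiped has empirical mass at most $C\theta\varrho^d$. Hence
$$ \mu_n(S) \ \leq \ C\varrho^{-d}\,\theta^{-(d-1)/(d+1)}\cdot\theta\varrho^d \ = \ C\theta^{2/(d+1)}. $$
Summing over the records proves the lemma.

\subsection{Label complexity for bounded densities: Proof of Theorem~\ref{thm:euclid}}

For part (b) we need the volume of a lens.

\begin{lemma}
Let $B$ have radius $r$, and let $x$ be within $(1-\epsilon)r$ of its center, where $0<\epsilon\leq 1$. Any ball $B' \ni x$ of radius $r'$ has $\vol(B \cap B') \geq c_d \min(r,r')^d\epsilon^{(d+1)/2}$, where $c_d>0$ depends only on $d$.
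\label{lemma:lens}
\end{lemma}
\begin{proof}
Let $R = \min(r,r')$. Contract each ball towards $x$ until its radius is $R$. By convexity, each stays within the original ball. The new centers are at most $(2-\epsilon)R$ apart, so the intersection contains a spherical cap of height $\epsilon R/2$. This cap contains a cone of the same height with base radius $R\sqrt{\epsilon/2}$.
\end{proof}

Assume (\ref{eq:vc}) and the conclusion of Theorem~\ref{thm:main}, the latter applied conditionally on $X$. Let $i = \lceil\lg(2^d/a)\rceil$, so that $2^i \leq C/a$ and $i+2 \leq C\lambda$. The conditions on $n$ imply $r \geq 1/n$. Any ball of radius at least $r$ thus has $w(B)\gamma^2 \geq (r/2)^d\gamma^2 \geq 2^{-i}$, and if it is $\gamma$-pure, it yields a good claim.

Whenever $2^{i+J}K \leq n$, Lemma~\ref{lemma:profile} bounds the sum in (\ref{eq:m}) by a geometric series, which gives
\begin{equation}
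m(i,J) \ \leq \ C\lambda^3\,\frac{K}{a}\,2^{J(d-1)/(d+1)}.
\label{eq:m-euclid}
\end{equation}

For (a), let $J \geq 0$ be the least integer for which the bound in Lemma~\ref{lemma:profile} is at most $\epsilon$. Then $2^J \leq C(\lambda/\epsilon)^{(d+1)/2}$, and the condition on $n$ ensures $2^{i+J}K \leq n$. Now apply Theorem~\ref{thm:main}(b) and (\ref{eq:m-euclid}).

For (b), let $x$ be a point as in the statement. Take any $B' \ni x$ of weight at least $2^{-i}$, and put $\omega = \min(w(B),w(B'))$. Weights never exceed the $d$-th power of the radius, so Lemma~\ref{lemma:lens} gives $\mu(B\cap B') \geq c_oc_d\,\omega\,\epsilon^{(d+1)/2}$. Since $\omega \geq 2^{-i}$, for large enough $C_o$ this is at least four times the term $CK/n$ in (\ref{eq:vc}). Therefore
$$ \depth_i(x,B) \ \geq \ c_oc_d\,\epsilon^{(d+1)/2}/4. $$
Let $J \geq 0$ be the least integer for which $2^{-J}$ is at most the right-hand side. The condition on $n$ again ensures $2^{i+J}K \leq n$. Apply Theorem~\ref{thm:main}(a) and (\ref{eq:m-euclid}).

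\subsection{Fading bias: Proof of Corollary~\ref{cor:tsybakov}}

Let $\zeta = \epsilon/(8c_1d\,5^d)$. Write $\X^s$ as a countable union of balls of radius $r$, and keep those that meet the unit cube. They lie in $[-2,3]^d$. Shrink each about its center to radius $(1-\zeta)r \geq r/2$. By (N), the shrunken balls are $\gamma$-pure for $\gamma = c_\eta(\zeta r)^{\kappa-1}$.

Shrinking retains at least a fraction $(1-\zeta)^d$ of the volume of the union. For finitely many balls, this follows by splitting the union along the Voronoi cells of the centers and contracting each piece towards its center, which keeps it inside its cell. The countable case follows by taking limits.

The points left uncovered thus have $\mu$-mass at most $2c_1d\,5^d\zeta = \epsilon/4$. By a Chernoff bound, at most $\epsilon n/2$ points of $X$ are uncovered, except with probability $e^{-\epsilon n/12}$. This is at most $\delta$ when $\epsilon n \geq M \geq 2K$. For the remaining points, apply Theorem~\ref{thm:euclid}(a) with radius $r/2$, margin $\gamma$ and accuracy $\epsilon/2$.

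\subsection{The lower bound: Proof of Theorem~\ref{thm:lower}}

\noindent{\it The construction.} Write points as $(y,t) \in \R^{d-1}\times\R$. Assume $r \leq 1/100$, and let $0<u\leq1$ be chosen later. Fix a smooth function $\phi:\R^{d-1}\to[0,1]$, not identically zero, with support in $(0,1)^{d-1}$ and Hessian of operator norm at most $1$.

Consider the horizontal planes at heights $t_l = 1/4+6rl \leq 3/4$, for $l = 0,1,\ldots$. Within the part $[1/4,3/4]^{d-1}$ of each plane, place $\lfloor 1/(2ur)\rfloor^{d-1}$ disjoint open cubes of side $ur$. Number all these cubes $\nu = 1,\ldots,N$. If cube $\nu$ lies in plane $l$ and has lowest corner $y_\nu$, define its bump and its \emph{cell} by
$$ f_\nu(y) = u^2r\,\phi\Big(\frac{y-y_\nu}{ur}\Big), \qquad A_\nu = \{(y,t): -f_\nu(y) \leq t-t_l < f_\nu(y)\}. $$
The cells are disjoint subsets of $[0,1]^d$, each of volume $v = 2r^du^{d+1}\int\phi$. For some $c_2>0$ depending only on $d$, we have $N \geq c_2r^{-d}u^{-(d-1)}$ and $Nv \geq c_2u^2$. Set $u^2 = 4\epsilon/c_2$. If $c$ is small enough, then $u \leq 1$, $2u^2 \leq \epsilon/c$ and $nv \geq 1$.

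For $\xi \in \{-1,+1\}^N$, replace plane $l$ by the surface $t = t_l+\sum_\nu\xi_\nu f_\nu(y)$, where the sum is over the cubes in that plane. Give alternating signs to the open layers into which the surfaces divide $\R^d$; this defines $\X^+$ and $\X^-$. A point on a surface takes the sign of the layer above. Let $\eta_\xi$ have these signs, and magnitude
$$ |\eta_\xi(y,t)| = c_\eta \min\big(1,\ \min_l|t-t_l|+u^2r\big)^{\kappa-1}. $$
Each surface stays within $u^2r$ of its plane, so (N) holds. Changing $\xi_\nu$ negates $\eta_\xi$ on $A_\nu$ and changes nothing else. On the cells, $|\eta_\xi| \leq c_\eta(2u^2r)^{\kappa-1} \leq \gamma$.

To check (R), take a point $x$ in an open layer. If it is at distance at least $r$ from all surfaces, use the ball centered at $x$. Otherwise, use the ball of radius $r$ that is tangent to a surface at the point nearest to $x$, on the same side as $x$. This ball contains $x$. Say it is on the upper side. Its lower hemisphere is the graph of a function with Hessian at least $1/r$ times the identity, while the surface has Hessian at most that. Their difference is convex and vanishes to first order at the point of tangency, so the open ball lies above the surface. It misses the other surfaces, which are at least $4r$ away.

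\medskip
\noindent{\it The information bound.} Suppose $m \leq N/(12\gamma^2)$. Condition on $X$, and let $n_\nu = |X_{A_\nu}|$. Let $P_\xi$ be the law of the algorithm's queries, answers and output under $\eta_\xi$, and let $m_\nu$ be its number of queries in $A_\nu$. Let $\chi_\nu(\xi)$ be the total variation distance between $P_\xi$ and the law obtained by changing $\xi_\nu$.

Two labels with means $g$ and $-g$, where $0 \leq g \leq 1/2$, have Kullback--Leibler divergence $g\ln\frac{1+g}{1-g} \leq 3g^2$. By the chain rule and Pinsker's inequality, $\chi_\nu(\xi)^2 \leq \frac32\gamma^2\,\E_\xi[m_\nu]$. Hence $\sum_\nu\chi_\nu(\xi)^2 \leq \frac32\gamma^2m \leq N/8$.

For a point of $A_\nu$, the probabilities of error under the two values of $\xi_\nu$ add up to at least $1-\chi_\nu(\xi)$. So for uniformly random $\xi$, the expected number of errors is at least
$$ \frac12\,\E \sum_\nu n_\nu(1-\chi_\nu(\xi)) \ \geq \ \frac12\bigg(\sum_\nu n_\nu - \sqrt{\frac N8\sum_\nu n_\nu^2}\,\bigg), $$
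by the Cauchy--Schwarz inequality.

Now average over $X$. We have $\E\, n_\nu = nv$ and $\E\, n_\nu^2 \leq 2(nv)^2$. By Jensen's inequality, the expected number of errors is at least $Nnv/4 \geq \epsilon n$. The same then holds for some fixed $\xi$, contrary to assumption. Therefore $m > N/(12\gamma^2)$, which is the stated bound when $c$ is small enough.

\begin{thebibliography}{99}

\bibitem{BDFM19} A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. \emph{NeurIPS}, 2019.

\bibitem{BBL05} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem{CN08} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem{CAL94} D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15, 1994.

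\bibitem{DNZ15} G. Dasarathy, R. Nowak and X. Zhu. $S^2$: an efficient graph based active learning algorithm with application to nonparametric classification. \emph{COLT}, 2015.

\bibitem{DF23} S. Dasgupta and Y. Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.

\bibitem{DL01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{D74} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem{HP14} P. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771, 2013.

\bibitem{LCK17} A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. \emph{COLT}, 2017.

\bibitem{LCK18} A. Locatelli, A. Carpentier and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. \emph{ALT}, 2018.

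\bibitem{MT99} E. Mammen and A. Tsybakov. Smooth discrimination analysis. \emph{Annals of Statistics}, 27, 1999.

\bibitem{M12} S. Minsker. Plug-in approach to active learning. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{M26} M. Mukherjee. A sharp covering theorem and Solyanik estimates for Euclidean balls. arXiv:2609.07880, 2026.

\bibitem{W97} G. Walther. Granulometric smoothing. \emph{Annals of Statistics}, 25, 1997.

\bibitem{W11} L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. \emph{Journal of Machine Learning Research}, 12, 2011.

\end{thebibliography}

\end{document}
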